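# STRONG APPROXIMATION OF SMIRNOV'S INTERSECTION COUNTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Doob[1] proposed that large sample problems on empirical distribution functions be solved by putting a Brownian bridge in the place of the normalized empirical process. Donsker justified this for continuous functionals, and Komlós, Major and Tusnády constructed the two processes so that they differ by $O(n^{-1/2}\log n)$.[2] Doob named one class of results that his method seemed not to reach: Smirnov's theorems[3] on the number of intersections of distribution curves.

The Brownian counterpart of such a count is local time. Joint approximations of path and count were obtained by Révész for simple random walk, by Csáki and Révész, Borodin, and Bass and Khoshnevisan for general walks, and by Khoshnevisan for the empirical process.[4] In the scale of the empirical process the best of these errors is $n^{-1/4}$ up to logarithms, and Csörgő and Horváth[5] showed that this exponent is exact for Révész's construction. We know of no joint approximation with a better exponent. The obstacle is that displacing a Brownian path by $h$ changes its local time by about $h^{1/2}$. Paths within $n^{-1/2}$ of each other can therefore be expected to have counts $n^{-1/4}$ apart.

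We show that this loss can be avoided. For any fixed finite set of lines parallel to the true distribution curve, the path and the running intersection counts can be approximated together with error $n^{-1/2+\varepsilon}$, for every $\varepsilon>0$. The same holds for two samples of comparable sizes, with time measured by pooled rank. For irreducible centered walks on the integers with all moments finite, the error $n^{1/4+\varepsilon}$ in the joint invariance principle for the walk and its local time at zero becomes $n^{\varepsilon}$. These exponents are best possible. We do not reduce the factor $n^\varepsilon$ to a power of $\log n$.

The proof deforms the discrete process continuously into the Brownian one. The natural deformation moves the path little and the count much. At every dyadic scale we add a measure preserving motion which cancels the change in the count. It is so small that its own effects can be cancelled at the finer scales. The dyadic quantile construction comes from Komlós, Major and Tusnády. The use of Stein kernels in strong approximation goes back to Chatterjee, and conditioning on a skeleton before applying Sakhanenko's theorem to Berkes, Liu and Wu.[6] The construction is given in the Appendix.

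**2. The problem.** Take a sample of $n$ from a continuous distribution, which may be supposed uniform on $(0,1)$. Let $\nu_n(t)$ be the number of observations $\le t$, and put

$$x_n(t)=n^{-1/2}(\nu_n(t)-nt),\qquad c_n^\lambda(t)=\#\{u\in(0,t]:x_n(u)=\lambda\}.$$

Thus $c_n^\lambda$ counts the intersections of the horizontal parts of the empirical curve with the line $u+\lambda n^{-1/2}$. Intersections with the vertical parts alternate with these.

For two independent samples of sizes $m,n$ from the same continuous distribution put $\bar n=mn/(m+n)$. Let $x_{mn}(t)$ be $\bar n^{1/2}$ times the difference of the two empirical distribution functions at the pooled observation of rank $\lfloor(m+n)t\rfloor$, and $0$ when that rank is $0$. Let $c_{mn}^\lambda(t)$ be the number of times in $(0,t]$ at which $x_{mn}$ passes from $(-\infty,\lambda]$ to $(\lambda,\infty)$ or back.

Let $x(t)$ be the Brownian bridge, and $L^\lambda(t)$ the density at $\lambda$ of its occupation measure on $[0,t]$. The problem is to construct one bridge which approximates the path and whose own local time approximates the count.

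**3. Derivation of the intersection theorems.** Fix $\lambda_1<\dots<\lambda_J$ and $\varepsilon,A>0$.

THEOREM 1. *For large $n$ the sample and the bridge can be so constructed that, with probability at least $1-n^{-A}$,*

$$\sup_t|x_n(t)-x(t)|+\max_j\sup_t\big|n^{-1/2}c_n^{\lambda_j}(t)-L^{\lambda_j}(t)\big|\le n^{-1/2+\varepsilon}.\tag{3.1}$$

THEOREM 2. *If $m/n$ stays in a compact subset of $(0,\infty)$, the same is true with $x_{mn}$ and $\frac12\bar n^{-1/2}c_{mn}^{\lambda_j}$ in place of $x_n$ and $n^{-1/2}c_n^{\lambda_j}$.*

THEOREM 3. *Let $S_n$ be an irreducible random walk on the integers whose steps have mean zero, variance $\sigma^2$ and finite moments of all orders. It can be constructed together with a Wiener process $W$ of variance $\sigma^2$, with occupation density $\ell(t)$ at zero, so that almost surely, for every $\varepsilon>0$,*

$$|S_n-W(n)|+\big|\#\{k\le n:S_k=0\}-\ell(n)\big|=o(n^\varepsilon).$$

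The exponent in (3.1) cannot be improved, since the count is an integer and the local time is continuous. The moment condition in Theorem 3 is necessary for its first term alone, by the Borel–Cantelli lemma. Nor can the finite set of lines simply be replaced by all lines. When $m=n$, the count $c_{mn}^\lambda(1)$ is constant on $\lambda$-intervals of length $(2n)^{-1/2}$, while $L^\lambda(1)$ oscillates on them by order $n^{-1/4}$.

The three theorems follow from one statement about bridges. Let $X_i$ be independent copies of an integer valued variable $X$ with mean $\mu$ and variance $\sigma^2$, such that

$$E|X|^q\le C_q\quad(q\ge1),\qquad |Ee^{itX}|\le1-ct^2\quad(|t|\le\pi).\tag{3.2}$$

Put $S_k=a+\sum_{i\le k}(X_i-\mu)$. A *count at level $y$ with rate $r$* is a sequence of random variables $\varphi_k$ with these properties.

(a) Given the walk they are independent, and the law of $\varphi_k$ depends only on $k,S_{k-1},S_k$.

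(b) $|\varphi_k|\le C_0$, and $\varphi_k=0$ unless the segment from $S_{k-1}$ to $S_k$ comes within $C_0$ of $y$.

(c) If $r_k=\sum_uE\{\varphi_k\mid S_{k-1}=u\}$, summed over $u\in a-(k-1)\mu+\mathbb Z$, then $|\sum_{k\le l}(r_k-r)|\le C_0$ for all $l$, and $c\le r\le C_0$.

For several counts, (a) is required of the vector which they form.

THEOREM 4. *Let $\varphi^1,\dots,\varphi^J$ be counts with rates $r^j$ at levels $y_j$ which are at least $cn^{1/2}$ apart. Condition the walk on $S_n=b$, where $b\in a-n\mu+\mathbb Z$ and $|b-a|\le C_0(n\log n)^{1/2}$. Let $W$ be a Brownian bridge of variance $\sigma^2$ from $a'$ to $b'$ in time $n$, with occupation density $\ell^y(t)$, and suppose $R=1+|a-a'|+|b-b'|\le n^{1/2}$. For $n\ge n_0$ there is a coupling under which, with probability at least $1-n^{-A}$,*

$$\max_{k\le n}\Big(|S_k-W(k)|+\max_j\Big|\sum_{i\le k}\varphi_i^j-r^j\ell^{y_j}(k)\Big|\Big)\le Rn^\varepsilon .$$

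*Here $n_0$ depends only on $\varepsilon,A,J,c,C_0$ and the $C_q$.*

For Theorem 1 take $X$ Poisson with mean 1 and $a=b=0$. Then $S_k=\nu_n(k/n)-k$, and given the walk the observations are uniform in their cells. Let $\varphi_k$ be the number of intersections in the $k$th cell. The function $nt+\lambda n^{1/2}$ takes exactly one integer value in that cell, so $r_k=1$. The oscillations within cells are at most $n^\varepsilon$, with the required probability.

For Theorem 2 take $X$ Bernoulli with mean $p=m/(m+n)$, and use $m+n$ steps with $a=b=0$. Then $x_{mn}(k/(m+n))=\bar n^{-1/2}S_k$. For crossings of the level $y$ we have $r_k=E|d_k-X|=p+(1-2p)d_k$, where $d_k=\lfloor y+pk\rfloor-\lfloor y+p(k-1)\rfloor$. Thus (c) holds with $r=2\sigma^2$. At $y=\lambda\bar n^{1/2}$ we have $\ell^y=\bar n^{1/2}L^\lambda/\sigma^2$, and the theorem follows.

For Theorem 3 divide the walk by its period $d$. Then (3.2) holds, and visits to zero form a count of rate $1/d$, while the occupation density is multiplied by $d$. Sakhanenko's theorem, stated in section 4, couples the increments of $S$ and $W$ over $(2^k,2^{k+1}]$ within $2^{k\varepsilon_k}$, outside events of summable probability, if $\varepsilon_k\downarrow0$ slowly enough. Fill in the bridges on these intervals by Theorem 4, with $R=2^{o(k)}$ and $\varepsilon$ again decreasing slowly. The Borel–Cantelli lemma finishes the proof.

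## APPENDIX

**4. Chains and their marks.** Until section 9 there is one level, placed at $0$. Put $K=\lfloor n^{\varepsilon/2}\rfloor$ and $\rho=n^\delta$, where $\delta>0$ will be chosen small in terms of $\varepsilon$.

An exponent $C$ in $\rho^C$ may change from line to line and may depend on $\varepsilon$, but not on $\delta$, on $A$, or on the order $q$ of a norm. The sign $\lesssim$ hides constants independent of $n$. *Negligible* means $O(n^{-A'})$ with $A'$ as large as we please, the orders of expansions being chosen accordingly. We write w.h.p. for "outside an event of negligible probability." If $\|Y\|_q\lesssim\alpha$ for every $q$, then $|Y|\le\rho\alpha$ w.h.p. We use freely the gluing of couplings, and the inequality $\|\sum Y_i\|_q\lesssim(\sum\|Y_i\|_q^2)^{1/2}$ for independent centered terms and $q\ge2$.

For a function of the two ends of a step, $h=O_w(M)$ means that for every $B$ there is a $B'$ with

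$$|h(x,y)|\lesssim M\,(1+|y-x|/w)^{B'}\,(1+|x|/\rho w)^{-B}.$$

A *chain* is a walk $x_0,\dots,x_N$, $N\le n$, conditioned on its ends. Before conditioning, its steps are independent and centered, have bounded moments of all orders and bounded densities, and are at most $\log n$ in size w.h.p. Densities refer to Lebesgue measure or to normalized counting measure on a lattice of mesh at most 1. We require that the density $p_{ij}$ of $x_j-x_i$ satisfy

$$|p_{ij}(u)-p_{ij}(u')|\lesssim\frac{1+|u-u'|}{j-i},\qquad p_{ij}(u)\gtrsim(j-i)^{-1/2}\ \text{ for }|u|\le5(j-i)^{1/2},\tag{4.1}$$

and that $p_{0N}(x_N-x_0)$ be at least a fixed negative power of $n$. Statements about all steps but the last, or all but the first, which hold w.h.p. before conditioning then hold w.h.p. after it.

Call step $i$ *active* if $|x_{i-1}|\le\rho^2$, and a *core* step if $x_{i-1}\in[-2,-1]$ and $x_i\in[1,2]$. Let $M(I)$ be the number of active steps in an interval $I$. The *average* of $h$ on a step with density $p$ is $\bar h=\iint h(x,y)p(y-x)\,dx\,dy$.

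LEMMA 1. *W.h.p. the following hold.*

(i) *Any $\rho^7$ consecutive members of the sequence of active steps include a core step.*

(ii) *For given $h_i=O_1(\rho^C)$ with average zero, $|\sum_{i\in I}h_i(x_{i-1},x_i)|\le\rho^C(1+M(I))^{1/2}$ for all intervals $I$.*

*Proof.* We may work without the conditioning. By (4.1), an active step is followed $\lceil\rho^4\rceil$ steps later by a core step with probability $\gtrsim\rho^{-2}$. There is room for $\gtrsim\rho^3$ successive trials, which proves (i).

For (ii), annul $h_i$ unless $|x|\le\rho^2$ and $|y-x|\le\log n$. This changes the sums and the averages negligibly. Put $\psi_j(x)=E\{\sum_{i>j}h_i\mid x_j=x\}$. Since the averages vanish, (4.1) bounds the $i$th term by $\rho^C/(i-j)$, so $|\psi_j|\le\rho^C$. The martingale $\psi_j(x_j)+\sum_{i\le j}h_i$, observed at the beginnings of successive active steps, has increments at most $\rho^C$. Apply Azuma's inequality. ∎

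*Marks* on a chain are variables, one for each step, which are independent given the chain, with laws depending only on the index and the ends of the step. We shall use Sakhanenko's theorem:[7] for $q>2$, independent centered $Y_i$ can be coupled with independent centered normal $Y_i'$ of the same variances so that $E\max_k|\sum_{i\le k}(Y_i-Y_i')|^q\le C(q)\sum E|Y_i|^q$.

LEMMA 2. *Let two systems of marks on one chain have conditional $L^q$ norms $O_1(\rho^C)$ for every $q$, and conditional means which w.h.p. differ negligibly. Suppose their conditional variances satisfy $\bar v_i=\bar v_i'$, and $v_i'\gtrsim1$ on core steps. Then they can be coupled, keeping the chain, so that w.h.p. their partial sums differ by at most $\rho^C$.*

*Proof.* Condition on the chain. By Sakhanenko's theorem with large $q$ we may suppose the marks centered and normal. By Lemma 1 we may suppose that, for some $Q=\rho^C$, all $v_i,v_i'$ are at most $Q$ and

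$$\Big|\sum_I(v_i-v_i')\Big|\le Q\Big(1+\sum_Iv_i'\Big)^{1/2}\quad\text{for all intervals }I.$$

Merge consecutive steps into groups with $\sum v_i'\in[Q^4,2Q^4]$. Fluctuations within a group, or within a leftover at the end, are at most $\rho^C$ w.h.p.

Now bisect the sequence of groups repeatedly. If an interval of variance $V$ has halves of variances $V_1,V_2$, the sum over the first half is $V_1/V$ times the sum over the whole, plus $(V_1V_2/V)^{1/2}$ times an independent standard normal variable. Use the same normal variables in both systems, also for the total sum. The first coefficients differ by $\lesssim QV^{-1/2}$ and the second by $\lesssim Q$. Each generation therefore adds $\lesssim Q\log n$ to the largest discrepancy w.h.p., and there are $\lesssim\log n$ generations. ∎

**5. Reduction to smooth chains.** Fix a smooth compactly supported $\chi\ge0$ equal to 1 on $[-2,2]$. Let $\mathfrak n_\tau$ be the centered normal density of variance $\tau$. A *smooth model* is a chain with step densities and marks

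$$p_i=\mathfrak n_{\tau_i}(1+e_i),\qquad f_i(x_{i-1},x_i)+\gamma_i\chi(x_i)\zeta_i .$$

Here:

- $1\le\tau_i\le3$, the $e_i$ are smooth with $\|e_i\|_{C^2}=o(1)$, and $p_i$ has mean $0$ and variance $\tau_i$;
- $f_i$ is locally Lipschitz, $f_i$ and $\nabla f_i$ are $O_1(\rho^C)$, and $\bar f_i=\tau_i$;
- $0\le\gamma_i\le\rho^C$, and the $\zeta_i$ are independent standard normal variables.

The local time at zero of a Brownian bridge from $x$ to $y$ in time $T$ exceeds $u$ with probability $\exp\{[(y-x)^2-(|x|+|y|+u)^2]/2T\}$. Its mean is therefore

$$g_T(x,y)=e^{(y-x)^2/2T}\int_{|x|+|y|}^\infty e^{-u^2/2T}\,du .\tag{5.1}$$

By Lemma 2, a bridge observed at time intervals $\tau_i$, with its local time, is within $\rho^C$ of a smooth model having $e_i=0$ and $f_i=g_{\tau_i}$. We now show that the rescaled walk with its count is within $\rho^C$ of a smooth model too.

*Preparation.* Put $\psi_k=\sum_{l\le k}(r_l-r)$, and add to $\varphi_k$ the quantity

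$$\psi_{k-1}1\{S_{k-1}\in[0,1)\}-\psi_k1\{S_k\in[0,1)\}.$$

Partial sums change by a bounded amount, and now $r_k=r$.

Let $s=\lfloor\rho^2\rfloor$ and $w=\sigma s^{1/2}$. Cut $[0,n]$ into an even number of blocks of lengths $s_i\in\{s,s+1\}$. By truncation and Bernstein's inequality, the walk moves at most $w\log n$ in each block w.h.p. Let $\Phi_i$ be the count in block $i$, annulled if either end of the block is farther than $w\log^2n$ from $0$. The annulment changes nothing w.h.p. and changes averages negligibly. Let $m_i(x,y)$ be the conditional mean of $\Phi_i$ given the ends. Lemma 2 will be applied after dividing space by $w$ and marks by $rs/w$.

The local Edgeworth expansion[8] states that the probability of an increment $z$ over block $i$ is the normal density of variance $\sigma^2s_i$ times one plus a polynomial correction, with a uniform error $O(s^{-M})$. Here $M$ is arbitrary if enough terms are kept, and the error is uniform under (3.2). The same theorem gives (4.1) and the lower bound on $Pr\{S_n=b\}$.

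Cut the correction off smoothly at $|z|=w\log n$, and restore the moments of orders $0,1,2$ by a negligible smooth change. We obtain a density $\tilde p_i$ which, after rescaling, has the form required in a smooth model. On the lattice it differs negligibly from the transition probability, both uniformly and in total variation. By Poisson's summation formula, sums of $\tilde p_i(y-x)\tilde p_{i+1}(x'-y)$ over a lattice coset differ negligibly from the integral in $y$.

*Removal of the odd lattice points.* Choose a smooth compactly supported $\kappa$ with $\sum_{y\in\mathbb Z}\kappa(z-y)=1$ whose moments vanish from order 1 up to a high order. The convolution of the indicator of a unit interval with a suitable smooth function will do.

Keep the positions at even block boundaries. Between consecutive ones $x,x'$, draw a real $z$ with density proportional to $\tilde p_i(z-x)\tilde p_{i+1}(x'-z)$, and put

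$$m_i^+(x,z)=\sum_y\kappa(z-y)\,m_i(x,y)\frac{\tilde p_i(y-x)}{\tilde p_i(z-x)},$$

$$m_{i+1}^-(z,x')=\sum_y\kappa(z-y)\,m_{i+1}(y,x')\frac{\tilde p_{i+1}(x'-y)}{\tilde p_{i+1}(x'-z)} .$$

The sums run over the lattice coset at the odd boundary, and the ratios are $1+o(1)$ in the nonzero terms. By Taylor's formula, convolution with $\kappa$ changes $\tilde p$ negligibly. Hence $m_i^++m_{i+1}^-$ and $\Phi_i+\Phi_{i+1}$ have, w.h.p. and up to negligible errors, the same conditional mean given $x,x'$.

The second has the larger average conditional variance, by an amount of order $w^3$. To see this, expand the moments of $\Phi_i$ as sums over ordered times and apply the local limit theorem. With $g_1$ as in (5.1), we obtain:

- $(w/rs)\,m_i(wu,wu')\to g_1(u,u')$ locally uniformly, and hence the same for $m_i^\pm$;
- $\sum_xE_x(\Phi_i+\Phi_{i+1})^2\sim w(rs/w)^2\int E_u\ell(2)^2\,du$, where $\ell$ is the local time of a standard Wiener process $W$ started at $u$;
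- $\sum_xE_x\Phi_i^4\lesssim w^5$, and blocks with an end outside $[-Bw,Bw]$ contribute $o(w^2)$ to $\sum_xE_x|\Phi_i|$ as $B\to\infty$.

The last item, with Jensen's and Hölder's inequalities, allows passage to the limit in the second moment of $m_i^++m_{i+1}^-$. The difference of the average variances is thus asymptotic to

$$w(rs/w)^2\int E_u\operatorname{Var}\{\ell(2)\mid W(1),W(2)\}\,du>0 .$$

We can therefore choose $\gamma\asymp w$, depending on $i$, so that the mark $m_i^++m_{i+1}^-+\gamma\chi(z/w)\zeta$ has the same average conditional variance as $\Phi_i+\Phi_{i+1}$. Lemma 2 couples these two systems of marks.

*Removal of the even lattice points.* Up to a negligible error in total variation, the alternating sequence of $x$'s and $z$'s has weight $\prod\tilde p_i$. The $z$'s form a chain from $a$ to $b$ whose interior steps have densities $\tilde p_i*\tilde p_{i+1}$. After rescaling these again have the required form, as one sees by writing the correction factor as a normal conditional expectation.

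Given the $z$'s, the $x$'s are independent. Regroup the marks so that the step from $z$ to $z'$ carries $m_i^-(z,x)+m_{i+1}^+(x,z')$ and the noise attached to $z'$. Its conditional mean is, up to a negligible error,

$$f(z,z')=\frac{\sum_x\tilde p_i(x-z)\,\tilde p_{i+1}(z'-x)\,[m_i^-(z,x)+m_{i+1}^+(x,z')]}{(\tilde p_i*\tilde p_{i+1})(z'-z)} .$$

This function is smooth, and after rescaling it and its gradient are $O_1(\rho^C)$. Since $\int\kappa=1$, its average is $r(s_i+s_{i+1})$ up to a negligible error, which we remove by adding a multiple of $\chi(z/w)$. After rescaling, the average is the variance $(s_i+s_{i+1})/s$ of the step. Lemma 2 now replaces the marks by those of a smooth model.

On the first and last steps we use, in both models, the smooth function $f_i(x,y)=\tau_i\chi(x)/\int\chi$. This costs at most $\rho^C$ w.h.p. So does the passage from skeleton times to all times, and undoing the rescaling costs a factor $\rho^C$. It remains to couple two smooth models with the same $\tau_i$, the second of them Brownian, within $\rho^CKR$.

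**6. Conditional means.** Join the two models by a parameter $\theta\in[0,1]$, the Brownian one being $\theta=1$. Interpolate linearly the ends of the chain, the $\gamma_i$, the $p_i$ and the products $f_ip_i$. Then $\bar f_i=\tau_i$ for every $\theta$.

Let $p_t=e^{-V_t}$ be the density of a run of consecutive steps of total variance $t$. Then

$$\frac1{2t}\le V_t''\le\frac2t,\qquad |V_t'(u)|\lesssim\frac{1+|u|t^{-1/2}}{t^{1/2}},\qquad|\partial_\theta V_t(u)|\lesssim\frac{(1+|u|t^{-1/2})^3}{t^{1/2}} .\tag{6.1}$$

The first pair of inequalities holds for single steps and is preserved by convolution.[9] The second follows, since the mode is within $O(t^{1/2})$ of the mean.

Suppose a run of variance $T$ is cut into a bounded number of parts and its sum $u$ is given. The logarithm of the joint density of the parts has Hessian comparable to that in the normal case. At the mode all the $V_t'$ are equal, so a part of variance $t$ is there $\lesssim(1+|u|T^{-1/2})t^{1/2}$.

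For the third estimate, note that $\partial_\theta p_i$ has vanishing moments of orders $0,1,2$. Hence $\partial_\theta p_i=k_i'''$ with $|k_i|\lesssim p_i$. In each of the $\asymp t$ terms of $\partial_\theta p_t$, divide the other steps into three comparable groups and move one derivative onto each. By the second estimate and the preceding paragraph, the term is $\lesssim t^{-3/2}(1+|u|t^{-1/2})^3p_t(u)$. For bounded $t$ the assertion is immediate.

Fix $\theta$. A function $h(x,y,\theta)$ attached to a run of variance $\asymp w^2$ is *local* if $h/w$, $\nabla h$ and $\partial_\theta h$ are $O_w(\rho^C)$. It is *balanced* if $\partial_\theta\bar h=0$. The $f_i$ are local and balanced, with $w=1$.

LEMMA 3. *Let a run of variance $T\asymp W^2$, with ends $x,y$, be divided into runs of variance $\asymp w^2$ carrying balanced local functions $h_i$. For any subset $I$ of these, $H(x,y,\theta)=E\{\sum_Ih_i\mid x,y\}$ is local at scale $W$.*

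*Proof.* Put $\Delta=1+|y-x|/W$. Let run $i$ have ends $u,u'$ and density $p$, and let $t,t'$ be the variances of what precedes and follows it. If $t$ or $t'$ is zero, differentiate under the integral sign and use (6.1). Otherwise put $t_*=\min(t,t')$. The conditional density of $(u,u')$ is $p(u'-u)\pi(u,u')$, where

$$\pi(u,u')=p_t(u-x)\,p_{t'}(y-u')/p_T(y-x).$$

Let $(u_0,u_0')$ be its mode, and put $\Gamma=1+|u-u_0|t_*^{-1/2}+|u'-u-u_0'+u_0|/w$. By (6.1) the density is $\lesssim t_*^{-1/2}w^{-1}e^{-c\Gamma^2}$. Also $|u-x|\lesssim\Delta\Gamma W$ and $|u'-u|\lesssim\Delta\Gamma w$, and every first derivative of $\log\pi$, including that in $\theta$, is $\lesssim(\Delta\Gamma)^3t_*^{-1/2}$.

It follows that a function of $(u,u')$ which is $O_w(1)$, multiplied by any power of $\Delta\Gamma$, has conditional expectation $O_W(\rho wt_*^{-1/2})$. Now

$$\sum_iw^2t_*^{-1/2}\lesssim W,\qquad\sum_iw^2/t_*\lesssim\log n .$$

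This bounds $H$, $\nabla H$, and the part of $\partial_\theta H$ in which the derivative falls on $\pi$.

There remain the terms $\iint\partial_\theta(h_ip)\,\pi$. Since $\partial_\theta(h_ip)=p\cdot O_w(\rho^C)$, each is $O_W(\rho^Cwt_*^{-1/2})$. This suffices for the terms with $t_*\le\rho^{10}w^2$. It suffices for all terms if $\Delta>\rho$, because a power of $\Delta$ then dominates $n$.

In the remaining case use $\iint\partial_\theta(h_ip)=0$. With an error $O_W(n^{-1})$ we may integrate over the square $|u|,|u'|\le\rho^2w$ only, and replace $\pi$ by $\pi-\pi(0,0)$. We have $\pi(0,0)\lesssim t_*^{-1/2}e^{-cu_0^2/t_*}$, and on the square $\log\pi$ varies by

$$\lesssim(\Delta+|u_0|t_*^{-1/2})\,\rho^2wt_*^{-1/2}.$$

The term is therefore $O_W(\rho^Cw^2/t_*)$, and the sum is $O_W(\rho^C)$. ∎

**7. Divergence free corrections.** A vector field $Z$ is *divergence free* for a law if $E\{Z\cdot\nabla F\}=0$ for all locally Lipschitz $F$ whose gradient grows at most polynomially. No smoothness of $Z$ is required.

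Let the law have density $e^{-V}$ with $\operatorname{Hess}V\ge kI$, and let $P_t$ be its Langevin semigroup. The reverse Poincaré inequality[10] states that $|\nabla P_tY|^2\le k(e^{2kt}-1)^{-1}P_tY^2$. For centered $Y$ the field $\mathcal TY=\int_0^\infty\nabla P_tY\,dt$ therefore satisfies, in every dimension,

$$E\{\mathcal TY\cdot\nabla F\}=E\{YF\},\qquad\|\mathcal TY\|_q\lesssim k^{-1/2}\|Y\|_q\quad(q\ge2).\tag{7.1}$$

LEMMA 4. *Let $\xi_1,\dots,\xi_M$, $M\le n$, be independent random vectors with densities $e^{-V_i}$, $\operatorname{Hess}V_i\gtrsim w^{-2}I$. Let $G_i(\xi_i)$ and $Y_i(\xi_i)$ be centered, the $G_i$ being admissible as test functions. Suppose that for all $q$ and all intervals $I$*

$$\|G_i\|_q/w+\|\nabla G_i\|_q\lesssim\rho^C,\qquad\|Y_i\|_q\lesssim\alpha,\qquad\Big|\sum_IEY_iG_i\Big|\lesssim\beta w|I|^{1/2},$$

*and that among any $\rho^7$ consecutive $G_i$ one has variance $\gtrsim w^2$. Then there is a divergence free field $Z=(Z_i)$, zero if $M<K$, such that*

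$$\Big\|\sum_{i\le k}(Y_i+Z_i\cdot\nabla G_i)\Big\|_q\lesssim\rho^CK(\alpha+\beta),\tag{7.2}$$

$$\|Z_i\|_q\lesssim\rho^CK^{-1/2}(\alpha+\beta),\tag{7.3}$$

$$\Big\|\sum_{i\in I}Z_i\cdot\nabla h_i\Big\|_q\lesssim\rho^C(\alpha+K^{-1/2}\beta)|I|^{1/2}.\tag{7.4}$$

*In* (7.4) *the $h_i(\xi_i)$ are any test functions with $\|\nabla h_i\|_q\lesssim1$ for all $q$.*

*Proof.* Dividing $\xi_i$ and $G_i$ by $w$, we may take $w=1$. Single indices are blocks of rank 0. Form blocks of rank $j$ by grouping between $K$ and $2K$ consecutive blocks of rank $j-1$, and stop when fewer than $K$ blocks remain. The number of ranks is bounded in terms of $\varepsilon$, and a block of rank $j$ has size $\asymp K^j$.

For a block $B$ put $G_B=\sum_BG_i$ and $v_B=EG_B^2$. Put $t_i=\mathcal TG_i$, let $t_B$ be the field with components $t_i$ for $i\in B$, and put $T_B=t_B\cdot\nabla G_B$. Thus $ET_B=v_B$. In positive rank $v_B\gtrsim\rho^{-7}|B|$, since $\delta$ is small.

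We define inductively a field $Z^B$ and a centered residual $Y_B$, both depending only on the variables of $B$. In rank 0 the residual is $Y_i$. If $B$ has children $b$, put $u_b=\mathcal TY_b$, computed in the variables of $b$, and

$$Z^B=-\frac1{v_B}\sum_{b\ne b'}\big(Y_b\,t_{b'}-G_{b'}\,u_b\big),\qquad Y_B=\sum_bY_b+Z^B\cdot\nabla G_B .$$

By (7.1) and independence, each of $Y_bt_{b'}$ and $G_{b'}u_b$ paired with $\nabla F$ has expectation $E\{Y_bG_{b'}F\}$. So $Z^B$ is divergence free. Taking $F=G_B$ and $F=G_B^2$ shows that $Y_B$ is centered and that $EY_BG_B=\sum_BEY_iG_i$.

Write $U_b=u_b\cdot\nabla G_b$, so that $EU_b=EY_bG_b$. Then

$$v_BY_B=(v_B-T_B)\sum_bY_b+\sum_bY_bT_b+G_B\sum_bU_b-\sum_bG_bU_b .\tag{7.5}$$

Suppose all norms of the $Y_b$ are $\lesssim\varrho$. Up to factors $\rho^C$, we then have the following bounds on all norms:

| quantity | bound |
|---|---|
| $\sum Y_b$ | $K^{1/2}\varrho$ |
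| $v_B-T_B$ and $G_B$ | $\lvert B\rvert^{1/2}$ |
| $T_b$ | $\lvert b\rvert$ |
| $G_b$ | $\lvert b\rvert^{1/2}$ |
| $U_b$ | $\varrho\lvert b\rvert^{1/2}$ |
| $\sum U_b$ | $(\varrho+\beta)\lvert B\rvert^{1/2}$ |

The last line uses the hypothesis on $\sum EY_iG_i$ for the mean, and independence for the fluctuation. By (7.5) and Hölder's inequality, $\|Y_B\|_q\lesssim\rho^C(\varrho+\beta)$. So we may take $\varrho=\alpha$ in rank 0 and $\varrho=\rho^C(\alpha+\beta)$ in all higher ranks.

The same bounds, with Cauchy's inequality for the terms containing $u_b$, give for an interval $I\subset B$

$$\|Z_i^B\|_q\lesssim\rho^C\varrho K^{-1/2},\qquad\Big\|\sum_IZ_i^B\cdot\nabla h_i\Big\|_q\lesssim\rho^C\varrho\,(K|I|/|B|)^{1/2},\tag{7.6}$$

where $\varrho$ belongs to the children of $B$. Put $Z=\sum_BZ^B$. Then (7.3) follows.

For (7.4), the blocks of rank $j$ inside $I$ make independent centered contributions, and at most two others meet $I$. By (7.6), rank $j$ contributes $\lesssim\rho^C\varrho K^{-(j-1)/2}|I|^{1/2}$. This is $\rho^C\alpha|I|^{1/2}$ for $j=1$, and at most $\rho^C(\alpha+\beta)K^{-1/2}|I|^{1/2}$ for $j\ge2$.

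For (7.2), the sum consists of at most $2K$ residuals of each rank, together with the contribution of at most one cut block of each rank. The latter is bounded by (7.6). ∎

**8. The interpolation.** Let $\Lambda(k)$ be the sum of the first $k$ marks. We shall construct a field $U$ on the variables $x_i,\zeta_i$ such that the operator $D=\partial_\theta+U\cdot\nabla$ satisfies

$$\frac d{d\theta}EF=E\,DF\tag{8.1}$$

for test functions $F$, while $U$ and $D\Lambda$ are both small.

*The tree.* Bisect $[0,N]$ repeatedly at integer midpoints. The intervals of generation $d$ are the *pieces of depth $d$*, and $w_d=(N2^{-d})^{1/2}$. Stop at a depth $d_*$ with $w_{d_*}\asymp\rho^{C_1}$, where $C_1$ is chosen below.

Let $\mathcal F_d$ be generated by the positions at the ends of these pieces, and $\mathcal F_{d_*+1}$ by all variables. The positions of depth $d$, divided by $w_d$, form a chain by (6.1). This defines active pieces, core pieces and the numbers $M_d(I)$.

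For a piece $e$ of depth $d$, let $\xi_e$ be the position at its midpoint if $d<d_*$, and all its interior positions and noise variables if $d=d_*$. Given $\mathcal F_d$, the $\xi_e$ are independent and their potentials have Hessians $\gtrsim w_d^{-2}I$. The same is true when each $\xi_e$ is joined with the variables of its two halves. Write $\Lambda_e$ for the total mark of $e$, and put

$$g_e=E\{\Lambda_e\mid\mathcal F_d\},\qquad G_e=E\{\Lambda_e\mid\mathcal F_{d+1}\}-g_e,\qquad v_e=E\{G_e^2\mid\mathcal F_d\}.$$

By Lemma 3, $g_e$ is local at scale $w=w_d$. Differentiation under the integral sign shows that $v_e/w$ is local too. For $d=d_*$ crude bounds suffice here, as $w$ is a power of $\rho$.

Let $e',e''$ be the halves of $e$, and let $x,z,y$ be the positions at its ends and midpoint. Integrate the bound on $\partial_\theta g$ from $\theta$ to 1. For bounded $x/w,z/w,y/w$, this shows that $g_{e'}(x,z)+g_{e''}(z,y)$ is within $O(\rho^C)$ of the corresponding expression formed from (5.1). That expression is $\gtrsim w$ for $|z|\le w$, and is $o(w)$ as $|z|/w\to\infty$. The density of $z/w$ is bounded below on compact sets. Choosing $C_1$ larger than this $C$, we obtain

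$$v_e\gtrsim w^2\ \text{ on core pieces},\qquad\bar v_e\gtrsim w^3 .\tag{8.2}$$

The average variances change with $\theta$, and these changes must be passed from one scale to the next. Define the constants

$$\eta_e=\frac{\partial_\theta\bar v_e}{2\bar v_e},\qquad\omega_e=-\frac1{\bar v_e}\sum_{e'}\eta_{e'}\bar v_{e'},$$

where $e'$ runs over the strict descendants of $e$. Locality gives $|\partial_\theta\bar v_e|\lesssim\rho^Cw^2$. Each generation of descendants therefore contributes $\lesssim\rho^Cw^2$ to the sum, and $|\eta_e|+|\omega_e|\lesssim\rho^C/w$. Also $\omega_e=0$ at depth $d_*$, and otherwise

$$\omega_e\bar v_e+\sum_c(\eta_c-\omega_c)\bar v_c=0,\tag{8.3}$$

where $c$ runs over the two halves of $e$.

*The fields.* We construct $\mathcal F_d$-measurable fields $U^d$ on the variables of depth $d$, and put $D_d=\partial_\theta+U^d\cdot\nabla$. The field $U^0$ is the velocity of the two ends.

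Write a midpoint as a conditional quantile $z=Q(x,y,\theta,u)$, with $u$ uniform. Log-concavity makes $Q$ increasing in $x$ and $y$, and translation invariance gives $Q_x+Q_y=1$. The derivative $Q_\theta$ is $\mathcal T$ applied to the $\theta$-derivative of the logarithm of the conditional density. By (6.1) and (7.1) its conditional norms are $\lesssim(1+|y-x|/w)^3$.

Extend $U^d$ to the midpoints by

$$\tilde U(z)=Q_xU^d(x)+Q_yU^d(y)+Q_\theta .$$

At depth $d_*$ iterate this rule down to single steps, and give the $\zeta_i$ velocity zero. The resulting operator $\tilde D_d$ satisfies

$$E\{\tilde D_dF\mid\mathcal F_d\}=D_dE\{F\mid\mathcal F_d\}\tag{8.4}$$

for functions $F$ of the variables of depth $d+1$. For a piece $e$ of depth $d$ put

$$Y_e=\tilde D_dG_e-\eta_eG_e,$$

and, if $d<d_*$,

$$Y_e'=\omega_eG_e+\sum_c(\eta_c-\omega_c)G_c,\qquad G_e'=G_e+\sum_cG_c .$$

Given $\mathcal F_d$ these are centered, by (8.4), and independent for different $e$. Their conditional covariances are

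$$E\{Y_eG_e\mid\mathcal F_d\}=\tfrac12D_dv_e-\eta_ev_e,$$

$$E\{Y_e'G_e'\mid\mathcal F_d\}=\omega_ev_e+\sum_c(\eta_c-\omega_c)E\{v_c\mid\mathcal F_d\}.$$

Each has the form $w_dD_dh_e$ with $h_e$ local and balanced at the given $\theta$. For the first, take $h_e(\theta')=[\frac12v_e(\theta')-(\theta'-\theta)\eta_ev_e(\theta)]/w_d$. For the second, take $(\theta'-\theta)/w_d$ times the covariance itself, which has average zero by (8.3).

Put $\alpha=R\rho^2$ and $\beta=\alpha\rho^{C_2}$. Let $\mathcal H_d$ be the $\mathcal F_d$-measurable event that the following three conditions hold.

1. The increments of depth $d$ are at most $w_d\log n$, and Lemma 1(i) holds at this depth.
2. All components of $U^d$ are at most $\alpha$ in absolute value.
3. For both families $h_e$ and all intervals $I$ of pieces,

$$\Big|D_d\sum_Ih_e\Big|\le\beta\,(1+M_d(I))^{1/2}.\tag{8.5}$$

On $\mathcal H_d$ the inactive pieces contribute negligibly, and on the active pieces $Y_e,Y_e'$ have conditional norms $\lesssim\rho^C\alpha$. By (8.2), Lemma 4 applies conditionally to the active pieces. It gives a field $Z_d$ for the pairs $(Y_e,G_e)$ and a field $Z_d'$ for the pairs $(Y_e',G_e')$. Off $\mathcal H_d$ set both fields equal to zero. Define

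$$U^{d+1}=\tilde U+Z_d+Z_{d-1}',\qquad Z_{-1}'=0 .$$

The added fields are divergence free. By (8.4) and induction, (8.1) therefore holds for every $D_d$ on functions of the variables of depth $d$.

*The events $\mathcal H_d$ hold w.h.p.* Condition 1 is known. We show that conditions 2 and 3 fail with negligible probability, uniformly in $d$, on the intersection of the earlier events.

The extension rule takes a convex combination and adds $Q_\theta$. By (7.3), the components of $U^d$ are thus w.h.p.

$$\lesssim R+\rho\log n+\rho^CK^{-1/2}(\alpha+\beta).\tag{8.6}$$

For (8.5) put $H_l=E\{\sum_Ih_e\mid\mathcal F_l\}$, $l\le d$. By Lemma 3, $H_l$ is a sum of local functions on the pieces of depth $l$ which meet $I$. In particular $|D_0H_0|\le\rho^C\alpha$. Moreover

$$D_{l+1}H_{l+1}-D_lH_l=\tilde D_l(H_{l+1}-H_l)+(Z_l+Z_{l-1}')\cdot\nabla H_{l+1}.$$

Given $\mathcal F_l$, the first term on the right is a sum of independent terms, one for each piece meeting $I$, which are centered by (8.4). Their norms are $\lesssim\rho^C\alpha$ on active pieces and negligible on the others. The second term is bounded by (7.4).

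Let $M_l(I)$ count the active pieces of depth $l$ meeting $I$. A core piece of depth $l$ contains a piece of depth $d$ on which the path changes sign, and that piece is active. So Lemma 1(i) gives $M_l(I)\lesssim\rho^7(1+M_d(I))$. Summing over $l$, we find that w.h.p.

$$\Big|D_d\sum_Ih_e\Big|\le\rho^C(\alpha+K^{-1/2}\beta)(1+M_d(I))^{1/2}.\tag{8.7}$$

The exponents $C$ in (8.6) and (8.7) do not depend on $d$ or on $C_2$. Take $C_2$ larger than the latter, and then $\delta$ so small that $K^{1/2}$ exceeds a sufficiently high power of $\rho$. Then (8.6) and (8.7) give conditions 2 and 3. As there are $\lesssim\log n$ depths, all the $\mathcal H_d$ hold w.h.p. The bound (8.6) applies to $U=U^{d_*+1}$ as well.

*The velocity of the count.* Put $\Lambda^d=E\{\Lambda\mid\mathcal F_d\}$. Let $\sum_d$ denote summation over the pieces of depth $d$ contained in $[0,k]$, and put

$$\mathcal E_d(k)=D_d\Lambda^d(k)-\sum\nolimits_{d-1}\omega_eG_e .$$

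At an end $k$ of a piece of depth $d-1$, the definitions give the identity

$$\mathcal E_{d+1}(k)=\mathcal E_d(k)+\sum\nolimits_d(Y_e+Z_d\cdot\nabla G_e)+\sum\nolimits_{d-1}(Y_e'+Z_{d-1}'\cdot\nabla G_e').$$

By (7.2), the two sums are at most $\rho^CKR$ w.h.p. Passing to the ends of the next finer pieces adds at most $\rho^C\alpha$, because $D_{d+1}g_e$ and $\omega_eG_e$ are of that size for each single piece. The same bound covers $\mathcal E_1$, and the passage from depth $d_*$ to all $k$. Since $\omega_e=0$ at depth $d_*$, we conclude that w.h.p.

$$\max_k\big(|Dx_k|+|D\Lambda(k)|\big)\le\rho^CKR .\tag{8.8}$$

The fields $Z_d,Z_d'$ vanish off $\mathcal H_d$, so the left side has, without exception, all its norms bounded by a fixed power of $n$. Hence (8.8) holds also in every $L^q$, uniformly in $\theta$.

Let $O=(x_k,\Lambda(k))_{k\le N}$. By (8.1), the laws of $O$ solve the continuity equation with velocity $E\{DO\mid O\}$. The superposition principle[11] states that a weakly continuous solution whose velocity is in $L^q$, $q>1$, consists of the one-time laws of a random absolutely continuous curve moving with that velocity. The two ends of this curve couple the two smooth models. By Jensen's inequality, their distance in the maximum norm has $L^q$ norm $\lesssim\rho^CKR$ for every $q$.

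With section 5, the total error is at most $\rho^CKR$ w.h.p. This is at most $Rn^\varepsilon$ when $\delta$ is small, and Theorem 4 is proved for one level.

**9. Several levels.** Define the functions $m_i^\pm$, $f_i$, $g_e$, $G_e$, and the active pieces, separately for each level.

In section 5 a step is active for at most one level, and the marks belonging to the other levels are negligible on it. Lemma 2 can therefore be applied to each level on its own set of steps.

In section 8 use one field $U$, adding at each depth the fields $Z_d,Z_d'$ of all $J$ levels. These vanish unless $2^d\ge K$. In that case the levels are $\gtrsim K^{1/2}w_d\ge\rho^3w_d$ apart. A function local to one level, and its gradient, are then negligible on the pieces moved by the fields of another. Thus (8.6) changes by a factor $J$, while (8.7) and the identity for $\mathcal E_d$ acquire only negligible terms. So (8.8) holds for all $J$ counts at once, and the proof of Theorem 4 is complete.

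---

[1] J. L. Doob, *Annals of Math. Stat.*, Vol. 20 (1949), pp. 393–403; see the end of section 3.

[2] M. D. Donsker, *Annals of Math. Stat.*, Vol. 23 (1952), pp. 277–281. J. Komlós, P. Major and G. Tusnády, *Z. Wahrsch. verw. Gebiete*, Vol. 32 (1975), pp. 111–131.

[3] N. Smirnov, *Rec. Math. (Mat. Sbornik)*, N.S. 6, Vol. 48 (1939), pp. 3–26.

[4] P. Révész, *Lecture Notes in Math.*, Vol. 861 (1981), pp. 128–145. E. Csáki and P. Révész, *Z. Wahrsch. verw. Gebiete*, Vol. 62 (1983), pp. 263–278. A. N. Borodin, *Probab. Theory Related Fields*, Vol. 72 (1986). R. F. Bass and D. Khoshnevisan, *Stochastic Process. Appl.*, Vol. 47 (1993), pp. 197–213. D. Khoshnevisan, *ibid.*, Vol. 43 (1992), pp. 331–343. Several of these results are uniform in the level, which ours are not.

[5] M. Csörgő and L. Horváth, *Statist. Probab. Lett.*, Vol. 8 (1989), pp. 301–306.

[6] S. Chatterjee, *Probab. Theory Related Fields*, Vol. 152 (2012), pp. 231–264. I. Berkes, W. Liu and W. B. Wu, *Ann. Probab.*, Vol. 42 (2014), pp. 794–817.

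[7] A. I. Sakhanenko, *Trudy Inst. Mat. (Novosibirsk)*, Vol. 5 (1985), pp. 27–44; cf. Q.-M. Shao, *Stochastic Process. Appl.*, Vol. 59 (1995), pp. 105–130.

[8] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975, Chapter VII.

[9] For the lower bound see H. J. Brascamp and E. H. Lieb, *J. Functional Analysis*, Vol. 22 (1976), pp. 366–389. The upper bound follows by differentiating twice under the integral sign and discarding a variance.

[10] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014, Theorem 4.7.2.

[11] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2008, Theorem 8.2.1.
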